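\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,bm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\E}{\bm E}
\newcommand{\W}{\bm W}
\newcommand{\Pj}{\bm P}
\newcommand{\I}{\bm I}
\newcommand{\F}{\mathbb F}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sR}{\mathsf R}
\newcommand{\sC}{\mathsf C}
\newcommand{\sS}{\mathsf S}
\journal{ }

\begin{document}
\begin{frontmatter}
\title{Worst-Case Identifiability Margins for Variable Selection with Many Responses: A Transition at Twice the True Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consistency theorems for Bayesian variable selection often assume that the regression mean is far from every model of at most $m$ predictors that omits one of the $s$ active predictors. We determine how large this squared distance must be in Gaussian regression with $n$ observations, $p$ predictors, $q$ responses and an unknown error covariance. Suppose that $s\le m\le p$, $\log p\ge Cs^5$ and $n\ge C(q+m\log p)$, where $C$ is an absolute constant. In the worst case over fixed designs, the necessary and sufficient margin, measured after whitening the errors, is within absolute constant factors of
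\[
\Big(r+\frac{s^2}{m}\Big)\log p+\Big(r+\frac{s^{3/2}}{m}\Big)\sqrt{q\log p},\qquad r=\max(2s-m,1).
\]
The price of many responses therefore drops by a factor of order $\sqrt s$ as $m$ rises from $s$ to $2s-\sqrt s$. Nothing of this kind happens for a single response. The lower bound applies to every selector and uses designs built from error-correcting codes. The upper bound is attained by an exhaustive search that knows neither $s$, $m$ nor the covariance, and it needs no eigenvalue condition.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many studies record a large number of correlated outcomes on each subject and seek the few predictors that act on them. Genome-wide association studies of several traits are a familiar example \cite{zs}. Any guarantee for such a selection needs a condition that separates the true model from its competitors. For a fixed design, a natural choice is an \emph{identifiability margin}: the squared distance from the regression mean to the nearest small model that omits an active predictor.

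Such margins have been studied extensively for one response. Chen and Chen \cite{cc} used one to prove the consistency of the extended BIC. Narisetty and He \cite{nh} proved strong selection consistency of shrinking and diffusing priors under an eigenvalue condition and a margin of order $s\log p$ against all wrong models of size below $Ks$. Here $s$ is the number of active predictors and $K>1$. Shen et al.\ \cite{spzz}, Guo et al.\ \cite{gzf} and Roy et al.\ \cite{rtz} divided the distance by the number of exchanged predictors, and gave sufficient and nearly necessary conditions for best subset selection. Wainwright \cite{wain} and Gao and Aragam \cite{ga} proved lower bounds for all selectors under Gaussian random designs.

Less is known for $q$ responses. Kolar et al.\ \cite{klw} and Butucea et al.\ \cite{bmnt} studied sequence models, which correspond to orthogonal designs. There the squared signal of an active predictor must be of order $\log p+\sqrt{q\log p}$. Bai et al.\ \cite{bcfh} allowed an unknown covariance with $q$ proportional to $n$, for $p+q<n$. Koner and Williams \cite{kw} gave sufficient conditions for a fiducial procedure. Dai et al.\ \cite{dai} carried the priors of Narisetty and He over to multivariate regression. Their consistency theorem is stated for fixed $q$ and $s$, and their Condition 4 asks for a Frobenius margin above $5s(1+\delta)\log\max(\sqrt{nq},p)$ for some $K>1+8/\delta$. This leaves open how much the condition can be weakened, and how many responses it can support, if any method may be used.

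In this article, we answer both questions up to absolute constants, in the worst case over designs. Let $m\ge s$ be the largest size of a competing model, and put
\begin{equation}\label{Gamma}
\begin{gathered}
h(x)=x+\sqrt{qx},\qquad r=\max(2s-m,1),\\
\Gamma(s,m)=r\,h(\log p)+\frac sm\,h(s\log p).
\end{gathered}
\end{equation}
Theorem \ref{lower} shows that, if $\log p\ge Cs^5$ and $n\ge Cm\log p$, there is a design on which no selector succeeds at margin $c\,\Gamma(s,m)$. Theorem \ref{upper} shows that, if $n\ge C(q+m\log p)$ and $n\ge s^2$, one selector succeeds on every design at margin $C\,\Gamma(s,m)$. When both theorems apply, the choice $m=\lceil Ks\rceil-1$ gives the following picture. The constants in the first row depend on $K$.
\begin{center}
\begin{tabular}{lll}
\hline
Competitors & Order of the required margin & $O(s\log p)$ suffices iff\\
\hline
$1<K<2$ & $s\log p+s\sqrt{q\log p}$ & $q=O(\log p)$\\
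$K=2$ & $s\log p+\sqrt{s}\sqrt{q\log p}$ & $q=O(s\log p)$\\
$K\ge2$ & $h(\log p)+h(s\log p)/K$ & $q=O(\min(K^2,s)\,s\log p)$\\
\hline
\end{tabular}
\end{center}
Formula (\ref{Gamma}) also resolves the window between the first two rows. For $m=2s-r$ the coefficient of $\sqrt{q\log p}$ is of order $r+\sqrt s$. We are not aware of earlier work that identifies this transition or the joint dependence on $q$ and $m$. We use no result of \cite{dai} in our proofs.

Several ingredients come from elsewhere. The selector uses debiasing by a score vector \cite{zz,jm}, Maurey's sampling argument \cite{pisier}, and pairwise tests in the manner of Birg\'e \cite{birge}. The designs use tensor and Reed--Solomon codes, subspace designs \cite{gk}, the idea of subspace evasive sets \cite{dl}, and the $\ell_1$ isometry of expanders \cite{bgiks}. Their purpose resembles that of the locally dense codes of Dumer et al.\ \cite{dms}: many well separated objects are placed near one point.

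\section{Methodology}

\subsection{Model and identifiability margin}

We observe $\Y=\X\bm\beta+\E$, where $\X$ is a fixed $n\times p$ matrix and $\bm\beta$ is $p\times q$. The rows of $\E$ are independent $N_q(\bm0,\bm\Sigma)$, with $\bm\Sigma$ positive definite and unknown. A model is a subset $k$ of $\{1,\dots,p\}$, and $\Pj_k$ projects onto the span of the columns $\X_k$. The true model $t$ is the set of nonzero rows of $\bm\beta$, and $s=|t|\ge1$. For $s\le m\le p$ the margin is
\[
\Delta(m)=\min_{|k|\le m,\ k\not\supset t}\big\|(\I-\Pj_k)\X\bm\beta\,\bm\Sigma^{-1/2}\big\|_F^2 .
\]
For $\bm\Sigma=\I$, the quantity $\Delta_n(K)$ of \cite{dai} equals $\Delta(\lceil Ks\rceil-1)$. Some whitening is unavoidable when $\bm\Sigma$ is arbitrary, since rescaling $\Y$ does not change the problem.

\subsection{The selector}\label{selector}

The procedure uses large absolute constants $A_1,A_2,A_3,C_1$, chosen in this order. Put $m_*=\min(p,\lfloor n/(C_1\log p)\rfloor)$, $s_*=\min(m_*,\lfloor\sqrt n\rfloor)$ and $n_0=\lfloor n/4\rfloor$. Using only $\X$, choose $n_0\times n$ matrices $\bm O_1,\dots,\bm O_4$ whose rows together are orthonormal and which satisfy
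\begin{equation}\label{split}
\|x\|^2/8\le\|\bm O_bx\|^2\le\|x\|^2
\end{equation}
whenever $x$ lies in the span of at most $2m_*$ columns of $\X$. The four blocks $(\bm O_b\X,\bm O_b\Y)$ have independent errors. Step $b$ below uses block $b$, and we again write $\X,\Y,\Pj_k$ for the objects of that block. Ties are broken in a fixed order, and an undefined choice returns the empty model.

\emph{Step 1.} Let $\bm S_k=\Y'(\I-\Pj_k)\Y$ and $\eta=A_1(q+s_*\log p)/n$. Choose $k$ with $|k|\le s_*$ such that $\bm S_k\preceq(1+\eta)\bm S_{k\cup k'}$ for all $|k'|\le s_*$. Put $\bm\Theta=(n_0-q+1)\bm S_k^{-1}$. In later steps $\widetilde\Y=\Y\bm\Theta^{1/2}$.

For models $k,k'$ and an integer $\ell\ge1$, form $k^+$ from $k\cup k'$ by deleting the $\min(\ell,|k'\setminus k|)$ largest elements of $k'\setminus k$. With $\Pj=\Pj_{k\cup k'}-\Pj_{k^+}$, we say that $k'$ \emph{beats $k$ at level $\ell$} if
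\[
\|\Pj\widetilde\Y\|_F^2>q\operatorname{rank}(\Pj)+A_2\,\ell\,h(\log p).
\]

Steps 2 and 3 are run for every trial pair $(s,m)$ with $s\le s_*$ and $s\le m\le m_*$.

\emph{Step 2.} Let $\mathcal L$ be the list of models $k$ of size $s$ such that
\[
\|(\Pj_{k\cup k'}-\Pj_k)\widetilde\Y\|_{\op}^2\le q+A_2h(s\log p)\quad\text{for all }|k'|=s.
\]

\emph{Step 3.} If $m<5s$, call $k\in\mathcal L$ \emph{isolated} if every other member of $\mathcal L$ shares fewer than $r-1$ elements with it. The candidate is an isolated model that no isolated model beats at level $r$.

If $m\ge5s$, take $\hat k\in\mathcal L$ and put $J=\lfloor(m-s)/(2s)\rfloor$. Let $\omega_i$ be the least distance from column $i$ to the span of at most $2sJ$ other columns. For $\omega_i>0$, let $z_i$ be the vector given by Lemma \ref{score}, and let $\hat{\bm b}$ be a least squares fit of $\widetilde\Y$ on $\hat k\cup\{i\}$. The row vector $\omega_i\hat{\bm b}_i+z_i'(\widetilde\Y-\X\hat{\bm b})$ has the form $w_i'\widetilde\Y$. The candidate consists of those $i$ with $\omega_i>0$ and
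\[
\|w_i'\widetilde\Y\|^2>q\|w_i\|^2+A_3\Gamma(s,m).
\]

\emph{Step 4.} Return a smallest candidate that no candidate beats at any level $\ell\le p$.

\subsection{The least favorable designs}

The transition has a simple source. If $m\ge2s-1$, a competitor can contain another model of size $s$ and all but one of the active predictors. Its residual signal then has rank one. If $m=2s-r$, a competitor that contains a model disjoint from $t$ must omit at least $r$ active predictors. The residual signal can then be spread over $r$ directions, each of which is hard to detect among $q$ responses. However, at most $p^{r-1}$ models of size $s$ can pairwise share fewer than $r-1$ elements. This count limits the cost to $r\,h(\log p)$.

To show that this cost is really incurred, we construct $p^{cr}$ supports whose spans contain one common vector. This vector is made a very strong part of the signal. It reveals nothing about the support, but a competitor must spend most of its columns to reproduce it. A weak signal of rank proportional to $r$ is then added. Polynomial relations among the columns prevent the competitor from fitting both parts.

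\section{Discussion}

Theorem \ref{lower} applies to the posterior mode under any prior. It therefore limits every strong selection consistency theorem that holds uniformly over designs under a margin condition alone. Within the range of our conditions, the dependence of Condition 4 of \cite{dai} on $s\log p$ has the right order for bounded $q$ and $K$. Its dependence on $K$ can be improved, and it must be strengthened once $q$ exceeds the limits in the table above.

Dai et al.\ also allow a bounded contribution $\bm B$ from the inactive predictors. Theorem \ref{upper} tolerates this. Adding $\bm B$ to the mean changes the law of $\Y$ by a likelihood ratio with second moment $\exp\|\bm B\bm\Sigma^{-1/2}\|_F^2$. By the Cauchy--Schwarz inequality, the error probability is at most $p^{-1/4}$ when $\|\bm B\bm\Sigma^{-1/2}\|_F^2\le\frac12\log p$.

The results have three limitations. First, the constants are very large and the selector is an exhaustive search, so we make no practical claim. Second, the hardest designs are highly collinear, and we do not claim that they satisfy the eigenvalue condition of \cite{dai}. Third, the lower bound needs $\log p\ge Cs^5$. This covers fixed or slowly growing $s$, but not $p$ polynomial in $s$. We also leave open whether a natural prior attains (\ref{Gamma}).

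\section{Appendix}

We use the following notation and standard facts.
\begin{itemize}
\item The letters $c,C$ denote positive absolute constants, which may change between occurrences. The indicator vector of a set $\tau$ is $1_\tau$. The restriction of a vector $u$ to a group $\nu$ of coordinates, extended by zero, is $u_\nu$.
\item For independent standard normal $Z_i$ and weights $w_i\ge0$, we have $|\sum w_i(Z_i^2-1)|\le2\|w\|_2\sqrt x+2\|w\|_\infty x$ with probability at least $1-2e^{-x}$ \cite{lm}.
\item For $j\le n$, the singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt n\pm(\sqrt j+\sqrt{2x})$ with probability at least $1-2e^{-x}$ \cite{ds}.
\item A uniformly random projection of rank $\lfloor n/4\rfloor$ retains at least one eighth of the squared norm of every vector in a given $j$-dimensional subspace, with probability at least $1-e^{Cj-cn}$. This follows from the net argument of \cite{bddw}. A union bound shows that matrices satisfying (\ref{split}) exist.
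\item If every $a$ of the vectors $u_1,\dots,u_N\in\mathbb R^a$ are independent and $N\ge a$, some invertible $\bm A$ satisfies $\sum_j\bm Au_j(\bm Au_j)'/\|\bm Au_j\|^2=(N/a)\I$ \cite{forster}.
\end{itemize}

\subsection*{Conditions}

Throughout, $q\ge1$, $p\ge2$ and $1\le s\le m\le p$. The constant $C_0$ is absolute and sufficiently large.

\subsubsection*{Condition 1} $\log p\ge C_0s^5$ and $n\ge C_0m\log p$.

\subsubsection*{Condition 2} $n\ge C_0(q+m\log p)$ and $n\ge s^2$.

\medskip\noindent Both hold if $\log p\ge C_0s^5$ and $n\ge C_0(q+m\log p)$.

\subsection*{Main Lemma and Theorems}

\begin{lemma}\label{code}
Let $a,\bar m\ge1$ and $s_1$ be integers, with $s_1=0$ or $s_1\ge a$, and put $d=2^{28}a$. Suppose that $\log p\ge Ca\bar m^2\{1+a\log(s_1+1)\}$. There is a matrix $\W$ whose columns form groups $\sR_1,\dots,\sR_d$, $\sC_1,\dots,\sC_d$, $\sS_1,\dots,\sS_{s_1}$, each of size at most $\sqrt p$. Its rows form blocks $(\nu,l)$, where $\nu$ is a group $\sR_i$ or $\sS_j$ and $1\le l\le d$. It has the following properties.
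\begin{itemize}
\item[(i)] Each column of such a group $\nu$ has one entry $+1$ in every block $(\nu,l)$. Each column of $\sC_l$ has one entry $-1$ in every block $(\nu,l)$. All other entries are zero.
\item[(ii)] Two columns of one group $\sS_j$ have their nonzero entries in the same row in at most $d/4$ blocks. For two columns of one group $\sC_l$, this happens in at most $a$ of the blocks $(\sS_j,l)$.
\item[(iii)] If $u$ is supported on one group and has at most $\bar m$ nonzero entries, then $\|\W u\|_1\ge(d/2)\|u\|_1$. For a group $\sC_l$ this holds with only the blocks $(\sR_i,l)$ counted.
\item[(iv)] There is a family $\mathcal T$ with $\log|\mathcal T|\ge(a/24)\log p$. Each $\tau\in\mathcal T$ contains one column from every group and satisfies $\W1_\tau=0$.
\item[(v)] The columns of each $\sS_j$ carry distinct real labels $\xi(x)$. If $\tau_j$ is the column of $\tau\in\mathcal T$ in $\sS_j$, then $\xi(\tau_j)$ is a polynomial in $j$ of degree less than $a$.
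\end{itemize}
\end{lemma}

\begin{thm}[Lower bound]\label{lower}
Under Condition 1 there is an $n\times p$ design $\X$ with the following property. Let $\bm\Sigma=\I$. For every selector $\hat t$, which may use $s$, $m$ and $\bm\Sigma$, there is a $\bm\beta$ with exactly $s$ nonzero rows such that
\[
\Delta(m)\ge c\,\Gamma(s,m)\qquad\text{and}\qquad\mathbb P(\hat t\ne t)\ge1/2 .
\]
\end{thm}

\begin{thm}[Upper bound]\label{upper}
Let $\X$, $\bm\Sigma$ and $\bm\beta$ be arbitrary, with $s=|t|\ge1$. If some $m$ satisfies Condition 2 and $\Delta(m)\ge C\,\Gamma(s,m)$, then the selector of Section \ref{selector} satisfies $\mathbb P(\hat t\ne t)\le1/p$.
\end{thm}

\section*{Proof of Lemma \ref{code}}

Put $\rho=8a/d=2^{-25}$, $b=24\cdot2^{28}\bar m$, $D=ab$ and $T=bD$. Choose a prime $Q$ between $p^{1/(2T)}/2$ and $p^{1/(2T)}$. The hypothesis on $p$ gives $Q\ge\max(9,s_1^{2a})$. Let $\F$ be the field with $Q$ elements. The elements of $\Omega=\F^{b\times D}$ are called \emph{words}. Their number $N=Q^T$ lies between $p^{1/4}$ and $\sqrt p$.

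\subsection*{Linear hash functions}

Take independent uniform matrices $G_1,\dots,G_d\in\F^{b\times D}$. Let $U\subset\F^D$ have dimension $g$, where $1\le g\le\bar m$. Then
\[
\mathbb P\{\dim(U\cap\ker G_l)\ge j\}\le Q^{jg-jb}\le Q^{-jb/2},
\]
so $\mathbb E\,Q^{b\dim(U\cap\ker G_l)/4}\le2$. By Markov's inequality, $\sum_l\dim(U\cap\ker G_l)$ exceeds $\rho dg=8ag$ with probability at most $2^dQ^{-2Dg}$. There are at most $Q^{Dg}$ such subspaces, and $2^d\sum_{g\ge1}Q^{-Dg}<1$. We may therefore fix matrices for which this never happens.

Define $\pi_l(x)=xG_l'$ for $x\in\Omega$. With $l$ uniform on $\{1,\dots,d\}$, every subspace $U\subset\Omega$ of dimension at most $\bar m$ satisfies
\begin{equation}\label{design}
\mathbb E_l\dim(U\cap\ker\pi_l)\le\rho\dim U .
\end{equation}
To see this, let $U_i$ be the space of $i$th rows of those words of $U$ whose earlier rows vanish. Then $\dim U=\sum_i\dim U_i$ and $\dim(U\cap\ker\pi_l)\le\sum_i\dim(U_i\cap\ker G_l)$.

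\subsection*{Lemma on closed sets}

Two distinct words \emph{collide at $l$} if they have the same image under $\pi_l$. A nonempty set $B$ of at most $\bar m$ words is \emph{$\gamma$-closed} if each of its words collides with some other word of $B$ at a fraction at least $\gamma$ of the indices $l$. Let $\rk B$ be one plus the affine dimension of $B$. Let $H(B)$ be the dimension of the space of functions on $B$ given by polynomials of degree at most two in the $T$ coordinates.

\begin{lemma}\label{closed}
If $B$ is $\frac14$-closed, then $H(B)\ge96\rk B$ and $|B|\ge(768/\rho)\rk B$.
\end{lemma}

\noindent\emph{Proof.} Let $B$ be $\gamma$-closed with $\gamma\in\{\frac14,\frac18\}$. Write $g=\rk B$, let $U$ be the span of the differences of $B$, and put $U_l=U\cap\ker\pi_l$. By (\ref{design}), $\gamma\le\mathbb P_l(U_l\ne0)\le\rho g$.

Fix an affine basis $x_1,\dots,x_g$ of $B$, and draw $e=\gamma/(4\rho)$ independent uniform indices. For each $i$ we collect independent differences $x-x_i$, with $x\in B$, at most one per draw. The span of the differences collected so far meets $\ker\pi_l$ nontrivially with probability at most $\rho e=\gamma/4$. So with probability at least $\gamma/2$ the next index supplies a collision whose difference lies outside that span. The final number $e_i\le e$ of differences therefore has mean at least $\gamma e/2$.

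Let $V$ be the sum of the spaces $U_l$ over the drawn indices, so that $\mathbb E\dim V\le\gamma g/4$. After at most $\dim V$ of the $x_i$ are discarded, the rest are affinely independent modulo $V$. For each remaining $i$, some affine function equals one on $x_i+V$ and zero on the other remaining cosets. The coset $x_i+V$ contains $e_i+1$ affinely independent words of $B$. Multiplying these functions by arbitrary affine functions gives $H(B)\ge\sum_ie_i-e\dim V$. Taking expectations,
\begin{equation}\label{hilbert}
H(B)\ge\gamma eg/4=\gamma^2g/(16\rho).
\end{equation}
With $\gamma=\frac14$ this proves the first claim. With $\gamma=\frac18$ it shows that every $\frac18$-closed set has at least $\Lambda=2^{-13}\rho^{-2}$ words, because $|B|\ge H(B)$ and $g\ge\gamma/\rho$.

Now let $B$ be $\frac14$-closed. Draw $e=\lceil16\log\Lambda\rceil$ uniform indices, and note that $e\rho\le\frac12$. Join two words of $B$ once they have collided at a drawn index, and let $N_i$ be the number of components after $i$ draws. A component with fewer than $\Lambda$ words is not $\frac18$-closed. It therefore merges with another component at the next draw with probability at least $\frac18$. At most $|B|/\Lambda$ components have $\Lambda$ or more words, and the count falls by at least half the number of merging components. Hence
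\[
\mathbb E(N_{i+1}-|B|/\Lambda)\le\tfrac{15}{16}\,\mathbb E(N_i-|B|/\Lambda),
\]
and $\mathbb EN_e\le2|B|/\Lambda$. The space $U$ is spanned by the drawn $U_l$ and by $N_e-1$ differences between components. Thus $g-1\le\mathbb EN_e-1+(g-1)/2$, which gives $g\le4|B|/\Lambda$. Since $\Lambda/4=1024/\rho$, the second claim follows. \hfill$\square$

\subsection*{Two colorings}

Let $\chi_1$ be a uniformly random map from $\Omega$ to a set of size $N^{\rho/192}$. Let $\chi_2:\Omega\to\F^{T/24}$ have independent, uniformly random polynomials of degree at most two as its coordinates. These maps are constant on a set $B$ with probabilities $N^{-\rho(|B|-1)/192}$ and $N^{-(H(B)-1)/24}$, respectively. If $B$ is $\frac14$-closed of rank $g$, Lemma \ref{closed} bounds both probabilities by $N^{-3g}$.

There are at most $N^gQ^{g\bar m}\le N^{2g}$ sets of rank $g$ and of any given size at most $\bar m$. Since $\bar m\sum_{g\ge1}N^{-g}<1$, we can fix $\chi_1$ and $\chi_2$ so that no level set of either contains a $\frac14$-closed set.

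Let $B$ be a subset of such a level set, with $|B|\le\bar m$. Removing one at a time a word that collides at fewer than $d/4$ indices gives $\sum_l|\pi_l(B)|\ge3d|B|/4$. Let $u$ be a real function on $B$, and let $\pi_lu$ denote its sums over the fibers of $\pi_l$. We follow the argument of \cite{bgiks}. Order $B$ by decreasing $|u|$, and call $(x,l)$ \emph{late} if $x$ collides at $l$ with an earlier word. The first $j$ words account for at most $dj/4$ late pairs. Summation by parts shows that the sum of $|u(x)|$ over late pairs is at most $d\|u\|_1/4$. The triangle inequality in each fiber then gives
\begin{equation}\label{rip}
\sum_l\|\pi_lu\|_1\ge d\|u\|_1-2\cdot d\|u\|_1/4=(d/2)\|u\|_1 .
\end{equation}

\subsection*{The matrix and its supports}

A \emph{message} is a $D\times D$ matrix $M$ with integer entries in $\{0,\dots,\lfloor\sqrt Q\rfloor-1\}$, viewed over $\F$. There are at least $Q^{D^2/3}=N^{a/3}$ messages. Put
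\[
A_{\sR_i}=G_i,\qquad A_{\sS_j}=(I_b,\ jI_b,\ \dots,\ j^{a-1}I_b).
\]
The message gives the word $A_\nu M$ to each group $\nu=\sR_i$ or $\sS_j$, and the word $G_lM'$ to $\sC_l$.

Record the color $\chi_1$ of the words in the $2d$ groups $\sR_i,\sC_l$, and the color $\chi_2$ of the words in the groups $\sS_j$. The first record has at most $N^{2d\rho/192}=N^{a/12}$ values. The second is a polynomial in $j$ of degree less than $2a$, so it too has at most $N^{a/12}$ values, however large $s_1$ is. Hence some $N^{a/6}$ messages share both records. Let the columns of each group be the words of the recorded color, and let $\mathcal T$ be the family of column sets given by these messages. Distinct messages give distinct sets, because $\bigcap_i\ker G_i=0$.

Index the rows of each block by $\F^{b\times b}$. In block $(\nu,l)$, a column $x$ of $\nu$ has its $+1$ in row $xG_l'$, and a column $y$ of $\sC_l$ has its $-1$ in row $A_\nu y'$. This gives (i). For a message both rows equal $A_\nu MG_l'$, which gives (iv).

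The first part of (ii) is (\ref{design}) for a line. The second part holds because $A_{\sS_j}y'$ is a polynomial in $j$ of degree less than $a$ whose coefficients determine $y$, and $s_1<Q$. Property (iii) is (\ref{rip}), since $G_iy'$ is the transpose of $\pi_i(y)$.

Finally, let $\xi(x)$ be the integer whose base $Q$ digits are the entries of $x$. Computed over the integers, the entries of $A_{\sS_j}M$ are less than $as_1^{a-1}\sqrt Q\le Q$. No reduction modulo $Q$ occurs, so (v) holds. This proves Lemma \ref{code}. \hfill$\square$

\section*{Proofs of the Theorems}

\subsection*{Preliminary lemmas}

\begin{lemma}\label{signs}
Let $\E$ be standard Gaussian, let $x\in\mathbb R^n$, and let $v$ be independent of $\E$ and uniform on $\{\pm\theta\}^q$. If $q\theta^2\|x\|^2\le\varepsilon h(y)$ with $\varepsilon\le\frac12$, then the Kullback--Leibler divergence of the law of $xv'+\E$ from that of $\E$ is at most $2\varepsilon y$.
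\end{lemma}

\noindent\emph{Proof.} Put $\lambda=q\theta^2\|x\|^2$. The columns are independent, and the likelihood ratio of each has second moment $\cosh(\lambda/q)$. So the divergence is at most $q\log\cosh(\lambda/q)\le\min(\lambda,\lambda^2/q)$. Use the first bound if $y\ge q$ and the second otherwise. \hfill$\square$

\begin{lemma}\label{score}
Let $\omega$ be the least distance from column $i$ of $\X$ to the span of at most $2sJ$ other columns. There is a vector $z$ with $\|z\|\le1$ such that
\[
|z'\X u-\omega u_i|\le J^{-1/2}\|\X u\|
\]
for every $u$ with at most $2s$ nonzero entries outside coordinate $i$.
\end{lemma}

\noindent\emph{Proof.} Let $\mathcal K$ be the convex hull of the pairs $(\X u,\omega u_i)$ over such $u$ with $\|\X u\|\le1$. It is symmetric, and it is compact because $\omega|u_i|\le\|\X u\|$. Write $(x,y)\in\mathcal K$ as the mean of a random such pair, and let $\bar u$ be the average of $J$ independent copies of the corresponding $u$. By the definition of $\omega$, we have $\omega^2\bar u_i^2\le\|\X\bar u\|^2$. Taking expectations gives $y^2\le\|x\|^2+1/J$. Thus $\max_{\mathcal K}\min_{\|z\|\le1}(y-z'x)\le J^{-1/2}$. The minimax theorem, symmetry and homogeneity complete the proof. \hfill$\square$

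\subsection*{Proof of Theorem \ref{lower}}

We give three designs. Each is first built as a matrix $\X^\circ$ with as many rows as we like. If it has fewer than $p$ columns, we append unit columns orthogonal to each other and to all the rest.

Since $n\ge C_0m\log p$, the Gaussian singular value bound and a union bound give a matrix $\bm\Phi$ with $n$ rows such that
\[
\|x\|^2/2\le\|\bm\Phi x\|^2\le2\|x\|^2
\]
on the span of any $2m$ columns of $\X^\circ$. We take $\X=\bm\Phi\X^\circ$. The margin for $\X$ is at least half the margin for $\X^\circ$.

Each time we draw the support uniformly from a family $\mathcal T$, and then draw the coefficients. Suppose that, for every support, the resulting law of $\Y$ has divergence at most $\frac18\log|\mathcal T|$ from one fixed law. As $|\mathcal T|\ge2^8$ under Condition 1, Fano's inequality then gives every selector an average error probability of at least $\frac34$.

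\subsubsection*{The term $h(\log p)$}

Take $\X^\circ=\I_p$, and let $v$ be as in Lemma \ref{signs} with $2\|v\|^2=\varepsilon h(\log p)$. Fix $s-1$ rows of $\bm\beta$ of norm $\|v\|$, and place $v'$ in one of the other $p-s+1$ rows. Then $\Delta(m)\ge\|v\|^2/2$. For a small absolute $\varepsilon$, Lemma \ref{signs} gives the divergence bound. This proves the theorem with $h(\log p)$ in place of $\Gamma$.

\subsubsection*{The term $(s/m)h(s\log p)$}

If $m>s^2$ or $s<2^{29}$, this term is at most $Ch(\log p)$. Otherwise apply Lemma \ref{code} with $a=\lfloor s/2^{29}\rfloor$, $s_1=0$ and $\bar m=m+s$, which Condition 1 permits. Let $\X^\circ$ consist of $\sqrt d\,\W$ stacked above an identity matrix.

Let $u$ have at most $\bar m$ nonzero entries, all among the columns of $\W$. By (i) and (iii), every group $\nu$ satisfies $(d/2)\|u_\nu\|_1\le\|\W u\|_1+\|u\|_1$. The vector $\W u$ has at most $d\bar m$ nonzero entries, so
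\begin{equation}\label{flat}
\|\X^\circ u\|^2=d\|\W u\|^2+\|u\|^2\ge d^2\|u\|_\infty^2/(8\bar m).
\end{equation}

For $\tau\in\mathcal T$, give every column of $\tau$ the coefficient row $v'$, with $v$ as in Lemma \ref{signs} and $4d\|v\|^2=\varepsilon h(s\log p)$. Complete the support with $s-2d$ fixed appended columns, which have fixed coefficient rows of norm $d\|v\|$.

A competitor that omits an appended active column has squared residual at least $d^2\|v\|^2$. One that omits a column of $\tau$ leaves a residual $\X^\circ uv'$ in which some entry of $u$ equals one. By (\ref{flat}),
\[
\Delta(m)\ge d^2\|v\|^2/(16\bar m)\ge c\,\varepsilon\,(s/m)h(s\log p).
\]
On the other hand, $\|\X1_\tau\|^2\le2\|\X^\circ1_\tau\|^2=4d$ by (iv). Lemma \ref{signs} bounds the divergence by $2\varepsilon s\log p$, which is at most $\frac18\log|\mathcal T|$ for a small absolute $\varepsilon$.

\subsubsection*{The term $r\,h(\log p)$}

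The case $r=1$ has been treated, so let $m=2s-r$. If $r\le2^{33}\sqrt s$ or $q\le\log p$, then $r\,h(\log p)\le C(s/m)h(s\log p)$, and we are done. Otherwise apply Lemma \ref{code} with $a=\lfloor r/2^{32}\rfloor$, $s_1=s-2d$ and $\bar m=3s$. Then
\[
d\le r/16,\qquad s_1\ge7s/8,\qquad ad\ge32s,
\]
and every $\tau\in\mathcal T$ has exactly $s$ elements.

Apply Forster's theorem to the vectors $(1,j,\dots,j^{a-1})$, $1\le j\le s_1$. It gives polynomials $g_1,\dots,g_a$ of degree less than $a$ and weights $\lambda_j>0$ such that $\bm U=(\lambda_jg_i(j))_{j,i}$ has orthonormal columns, and rows of squared norm $a/s_1$. The design $\X^\circ$ has three kinds of rows.
\begin{itemize}
\item[(a)] One row, numbered $0$, is the indicator of the group $\sC_1$.
\item[(b)] The rows of $\W$ are included, with each block $(\sS_j,l)$ multiplied by $\lambda_j/\sqrt d$.
\item[(c)] The remaining rows are $L$ times a fixed system of linear forms in $v$. These forms vanish exactly when, for $i=0,1,2$, the sequence $\sum_{x\in\sS_j}v_x\xi(x)^i$ is a polynomial in $j$ of degree less than $(i+1)a$.
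\end{itemize}
The constant $L$ is chosen below. Let $e_0$ be the unit vector of row $0$. By (iv) and (v), $\X^\circ1_\tau=e_0$ for every $\tau\in\mathcal T$.

Let $f_i$ be the combination of the columns $\tau_j$ with coefficients $g_i(j)$. By (v), $f_i$ vanishes in the rows (c). Its only nonzero entries are $U_{ji}/\sqrt d$, one in each block $(\sS_j,l)$. Hence $\bm F_\tau=(f_1,\dots,f_a)$ has orthonormal columns.

\medskip\noindent\emph{Claim.} For $L$ large enough the following holds, with $\Pj_k$ formed from $\X^\circ$. If $\tau\in\mathcal T$, $k\not\supset\tau$, $|k|\le m$ and $e_0$ lies in the span of $\X^\circ_k$, then $\|(\I-\Pj_k)\bm F_\tau\|_F^2\ge a/32$.

\medskip Let $\mathcal V$ be the space of vectors supported on $k$ that are annihilated by the rows (c). As $L\to\infty$, the distance from $f_i$ to the span of $\X^\circ_k$ increases to its distance from $\X^\circ\mathcal V$. There are finitely many pairs $(\tau,k)$, and the hypotheses do not depend on $L$. It suffices to bound the sum of the squared limiting distances below by $a/16$. We do this in four steps.

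\emph{A polynomial identity.} Let $n_j=|k\cap\sS_j|$. For $v\in\mathcal V$ and $i=0,1,2$ put
\[
\delta_i(j)=\sum_{x\in\sS_j}v_x\{\xi(x)-\xi(\tau_j)\}^i .
\]
By (v) and the binomial formula, $\delta_i$ is a polynomial of degree less than $(i+1)a$. The polynomial $\delta_0\delta_2-\delta_1^2$ has degree less than $4a$, and it vanishes at each $j$ with $n_j\le1$. Since
\[
\textstyle\sum_jn_j\le2s-r\le2s_1-3r/4,
\]
there are at least $3r/8\ge4a$ such $j$. Therefore
\begin{equation}\label{hankel}
\delta_0\delta_2\equiv\delta_1^2\qquad\text{for every }v\in\mathcal V.
\end{equation}

\emph{The cost of reproducing $e_0$.} Take $v^\circ\in\mathcal V$ with $\X^\circ v^\circ=e_0$, and write $\delta_i^\circ$ for its polynomials. We show that $\delta_1^\circ\not\equiv0$.

The vector $u=v^\circ-1_\tau$ is nonzero because $k\not\supset\tau$. It is supported on at most $3s$ columns of $\W$, and $\W u=0$. Summing the rows of each block shows that $u$ has the same sum over every group. By row $0$ this sum is zero, so $\delta_0^\circ\equiv1$.

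By (iii), if $u$ is nonzero on some $\sC_l$, it is nonzero on some $\sR_i$. If it is nonzero on a group $\nu=\sR_i$ or $\sS_j$, then $\W u_\nu$ is nonzero in at least $d/2$ blocks, since each block has $\ell_1$ norm at most $\|u_\nu\|_1$. So $u$ is nonzero on at least $d/2$ groups $\sC_l$. Let $\ell+1$ be the least number of its nonzero entries in any of these groups. Each group contains only one column of $\tau$, so $k$ has at least $\ell d/2$ columns in the groups $\sC_l$. Applying (ii) to a group that attains the minimum shows that $u$ is nonzero on at least $s_1-\ell a$ groups $\sS_j$.

Suppose that $\delta_1^\circ\equiv0$. Then $\delta_2^\circ\equiv0$ by (\ref{hankel}). If $u$ is nonzero on $\sS_j$, then $v^\circ$ has a nonzero entry in $\sS_j\setminus\{\tau_j\}$, because $u$ sums to zero on $\sS_j$. The labels are distinct, so the equations $\delta_1^\circ(j)=\delta_2^\circ(j)=0$ force at least three such entries. Thus
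\[
|k|\ge\ell d/2+3(s_1-\ell a)\ge3s_1>2s,
\]
which is a contradiction.

\emph{Active columns that cannot be used.} Let $\mathcal D=\{j:n_j\le2,\ \delta_1^\circ(j)\ne0\}$. At most $2s_1/3$ indices have $n_j\ge3$, and $\delta_1^\circ$ has fewer than $2a$ zeros. Hence $|\mathcal D|\ge s_1/4$.

For $j\in\mathcal D$ we have $v_{\tau_j}=0$ for all $v\in\mathcal V$. This is clear if $\tau_j\notin k$. Otherwise $k\cap\sS_j=\{\tau_j,x\}$ with $v^\circ_x\ne0$, and (\ref{hankel}) at $j$ reads
\[
v_{\tau_j}v_x\{\xi(x)-\xi(\tau_j)\}^2=0 .
\]
A product of two linear forms vanishes on $\mathcal V$ only if one of them does, and $v_x$ does not.

\emph{The residual.} Let $\mathcal D_l$ be the set of $j\in\mathcal D$ for which no column of $(k\cap\sS_j)\setminus\{\tau_j\}$ shares the row of $\tau_j$ in block $(\sS_j,l)$. By (ii), $\sum_l|\mathcal D_l|\ge|\mathcal D|\,d/2\ge s_1d/8$.

Fix $l$, and restrict attention to the rows of $\tau_j$ in the blocks $(\sS_j,l)$ with $j\in\mathcal D_l$. In these rows $\X^\circ v$, for $v\in\mathcal V$, depends only on the coefficients in $k\cap\sC_l$. So it ranges over a space of dimension at most $|k\cap\sC_l|$. In the same rows $\bm F_\tau$ is a submatrix of $\bm U/\sqrt d$. Its squared Frobenius norm is $|\mathcal D_l|a/(s_1d)$, and its squared operator norm is at most $1/d$. These sets of rows are disjoint for different $l$. The sum of the squared distances is therefore at least
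\[
\sum_l\frac1d\Big(\frac{|\mathcal D_l|\,a}{s_1}-|k\cap\sC_l|\Big)\ge\frac a8-\frac{2s}d\ge\frac a{16}.
\]
This proves the claim, and we now fix $L$.

\medskip Let $\bm G$ be a standard Gaussian $a\times q$ matrix, and let $\iota\in\mathbb R^q$ be a fixed unit vector. For $\tau\in\mathcal T$, choose coefficients on $\tau$ so that
\[
\X^\circ\bm\beta=L'e_0\iota'+\sigma\bm F_\tau\bm G,\qquad\sigma^4=\frac{\log p}{192\,q}.
\]
Since $q>\log p\ge C_0a$, the singular values of $\bm G$ lie in $[\sqrt q/2,2\sqrt q]$ with probability at least $\frac34$. Consider this event, and a competitor $k\not\supset\tau$ with $|k|\le m$. If its span contains $e_0$, the claim gives a squared residual of at least $\sigma^2qa/128$. If not, the same bound holds once the constant $L'$ is large enough. In particular, every row of $\bm\beta$ indexed by $\tau$ is nonzero, and
\[
\Delta(m)\ge\sigma^2qa/256\ge c\,r\sqrt{q\log p}\ge c\,r\,h(\log p)/2 .
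\]

Given $\tau$, the columns of $\Y-L'\bm\Phi e_0\iota'$ are independent centered normal vectors. Their covariance exceeds $\I$ by a positive semidefinite matrix of rank $a$ and norm at most $2\sigma^2$. Since $x-\log(1+x)\le x^2/2$, the divergence from the standard normal law is at most $qa\sigma^4\le\frac18\log|\mathcal T|$. The average error probability is thus at least $\frac34$. Removing the exceptional event for $\bm G$ leaves at least $\frac12$.

The largest of the three terms is at least $\Gamma(s,m)/2$. Choosing the corresponding design proves Theorem \ref{lower}. \hfill$\square$

\subsection*{Proof of Theorem \ref{upper}}

Replacing $\Y$ by $\Y\bm A$, for an invertible $\bm A$, leaves the choice in Step 1 and the matrices $\widetilde\Y\widetilde\Y'$ unchanged. The selector depends on the responses only through these, so we may assume $\bm\Sigma=\I$. Condition 2 gives $s\le s_*$ and $m\le m_*$. We analyze Steps 2 and 3 at this pair $(s,m)$. Each of the boundedly many events below can be given failure probability at most $p^{-10}$ by the choice of constants.

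Write $\bm\mu=\X\bm\beta$. For a competitor $k$ and any coefficient matrix $\bm B$, the column space of $\bm\mu-\X_k\bm B$ lies in the span of at most $2m$ columns. By (\ref{split}), the squared Frobenius and operator norms of $(\I-\Pj_k)\bm\mu$ in any block lie between $\frac18$ and $1$ times their values for the full data.

\subsubsection*{Step 1}

Let $\bm S=\E'\E$ in block 1. By the Gaussian singular value bound, we may assume that the eigenvalues of $\bm S$ lie in $[n_0/2,2n_0]$, and that $\|\Pj_k\E\|_{\op}^2\le C(q+s_*\log p)$ for all $|k|\le2s_*$. Then $t$ is an admissible choice in Step 1.

Let $k$ be any admissible choice. We have $\bm S_{k\cup t}=\bm S-\E'\Pj_{k\cup t}\E$, and $\bm S_k-\bm S_{k\cup t}$ has rank at most $s_*$ and norm at most $2\eta n_0$. So $\bm S_k-\bm S$ has rank at most $3s_*$ and norm at most $C\eta n$, where $\eta$ is small. Put $\kappa=n_0-q+1$. It follows that the eigenvalues of $\bm\Theta$ lie in $[\frac14,4]$, and that
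\[
|\operatorname{tr}\bm\Theta-\kappa\operatorname{tr}\bm S^{-1}|\le Cs_*\eta\le Ch(\log p).
\]
The last step uses $s_*^2\le n$ and $q\le n$.

Each diagonal entry of $\bm S^{-1}$ has the law of $1/\chi^2_\kappa$. For $1\le j\le\kappa/8$, the Cauchy--Schwarz inequality gives
\[
\|\kappa/\chi_\kappa^2-1\|_{L^j}\le\|\chi^2_\kappa/\kappa-1\|_{L^{2j}}\|\kappa/\chi^2_\kappa\|_{L^{2j}}\le C\sqrt{j/\kappa}.
\]
Minkowski's and Markov's inequalities with $j=10\log p$ now give $|\kappa\operatorname{tr}\bm S^{-1}-q|\le Cq\sqrt{\log p/n}$. Hence $|\operatorname{tr}\bm\Theta-q|\le Ch(\log p)$.

From now on we condition on block 1. Write $\widetilde{\bm\mu}=\bm\mu\bm\Theta^{1/2}$, and define $\widetilde{\bm\beta}$ and $\widetilde\E$ in the same way. Let $\Pj$ be a projection of rank at most $\ell$ that does not depend on the current block's errors. Apply the chi-square bound to $\|\Pj\widetilde\E\|_F^2$, and the normal tail bound to the cross term. With probability at least $1-p^{-20\ell}$,
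\begin{equation}\label{conc}
\big|\|\Pj\widetilde\Y\|_F^2-q\operatorname{rank}(\Pj)-\|\Pj\widetilde{\bm\mu}\|_F^2\big|\le\tfrac12\|\Pj\widetilde{\bm\mu}\|_F^2+C\ell\,h(\log p).
\end{equation}

Whenever (\ref{conc}) holds for the comparison in question, it has two consequences. First, $t$ is not beaten, since $\Pj\bm\mu=0$ when $k=t$. Second, $t$ beats at level $r$ every $k\not\supset t$ with $|k|\le s$. Indeed, for $k'=t$ we have $k^+\not\supset t$ and $|k^+|\le\max(s,2s-r)\le m$, while $\Pj\bm\mu=(\I-\Pj_{k^+})\bm\mu$. Thus $\|\Pj\widetilde{\bm\mu}\|_F^2\ge\Delta(m)/32$.

\subsubsection*{Step 2}

Let $\bm\Pi$ project onto the row space of $\widetilde{\bm\mu}$, which has dimension at most $s$. Use the chi-square bound on a $\frac14$-net of each unit sphere, the Gaussian singular value bound, and a union bound over models. For all $|k|\le2s$ we obtain
\[
\|\Pj_k(\widetilde\E\widetilde\E'-q\I)\Pj_k\|_{\op}\le Ch(s\log p),\qquad\|\Pj_k\widetilde\E\bm\Pi\|_{\op}^2\le Cs\log p .
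\]
So every unit vector $w$ in the span of at most $2s$ columns satisfies
\[
\big|\|w'\widetilde\Y\|^2-q-\|w'\widetilde{\bm\mu}\|^2\big|\le\tfrac12\|w'\widetilde{\bm\mu}\|^2+Ch(s\log p).
\]
It follows that $t\in\mathcal L$. Taking $k'=t$ in the definition of $\mathcal L$ shows that
\begin{equation}\label{list}
\|(\I-\Pj_k)\bm\mu\|_{\op}^2\le Ch(s\log p)\qquad\text{for all }k\in\mathcal L .
\end{equation}
By (\ref{split}), this holds for the full data and in every block.

\subsubsection*{Step 3 when $m<5s$}

We first show that $t$ is isolated. Suppose that $k\in\mathcal L$, $k\ne t$ and $|k\cap t|\ge r-1$. Take $i\in t\setminus k$. The model $(k\cup t)\setminus\{i\}$ has size at most $2s-r\le m$, and its residual signal has rank at most one. The Frobenius and operator norms of that residual agree. So (\ref{list}) gives $\Delta(m)\le Ch(s\log p)$, contrary to our hypothesis.

No set of size $r-1$ lies in two isolated models, so there are at most $p^{r-1}$ isolated models. They are determined by blocks 1 and 2. Hence (\ref{conc}) holds with $\ell=r$ for all pairs of them in block 3. By its two consequences, the candidate is $t$.

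\subsubsection*{Step 3 when $m\ge5s$}

Here $J\ge m/(5s)$ and $2sJ+s-1\le m$. For $i\in t$, consider the competitor formed from $t\setminus\{i\}$ and the columns that define $\omega_i$. It shows that $\omega_i^2\|\widetilde{\bm\beta}_i\|^2\ge\Delta(m)/32$. In particular, $\omega_i>0$.

Fix any $i$ with $\omega_i>0$, and let $\Pj=\Pj_{\hat k\cup\{i\}}$. Column $i$ is at distance at least $\omega_i$ from the span of $\hat k\setminus\{i\}$. So $\omega_i\hat{\bm b}_i=y'\widetilde\Y$ for some $y$ in the range of $\Pj$ with $\|y\|\le1$. Thus $w_i=y+(\I-\Pj)z_i$ and $\|w_i\|^2\le2$.

Write $\Pj\widetilde{\bm\mu}=\X\bm b$ with $\bm b$ supported on $\hat k\cup\{i\}$, and put $\bm u=\widetilde{\bm\beta}-\bm b$. Then $\X\bm u=(\I-\Pj)\widetilde{\bm\mu}$ and
\[
w_i'\widetilde{\bm\mu}-\omega_i\widetilde{\bm\beta}_i=z_i'\X\bm u-\omega_i\bm u_i .
\]
Apply Lemma \ref{score} to $\bm ux$ for each unit vector $x\in\mathbb R^q$. By (\ref{list}), the squared norm of this row vector is at most
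\[
\|\X\bm u\|_{\op}^2/J\le C(s/m)h(s\log p).
\]
The vectors $w_i$ do not depend on the errors of block 3. So (\ref{conc}) with $\ell=1$ applies to all of their directions at once. For $i\notin t$ it gives
\[
\|w_i'\widetilde\Y\|^2-q\|w_i\|^2\le C\Gamma(s,m),
\]
where $C$ does not depend on $A_3$. For $i\in t$ the left side is at least $c\Delta(m)-C\Gamma(s,m)$. If $A_3$ and then the constant of the theorem are large enough, the candidate is $t$.

\subsubsection*{Step 4}

There are at most $p^2$ candidates. They are determined by the first three blocks, and $t$ is one of them. In block 4, (\ref{conc}) holds for all pairs of candidates at all levels. Hence $t$ is not beaten, and the returned model has size at most $s$. It must contain $t$, since otherwise $t$ would beat it at level $r$. It therefore equals $t$, which proves Theorem \ref{upper}. \hfill$\square$

\begin{thebibliography}{99}
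\bibitem{zs} X. Zhou, M. Stephens, Efficient multivariate linear mixed model algorithms for genome-wide association studies, Nature Methods 11 (2014) 407--409.
\bibitem{cc} J. Chen, Z. Chen, Extended Bayesian information criteria for model selection with large model spaces, Biometrika 95 (2008) 759--771.
\bibitem{nh} N. N. Narisetty, X. He, Bayesian variable selection with shrinking and diffusing priors, Ann. Statist. 42 (2014) 789--817.
\bibitem{spzz} X. Shen, W. Pan, Y. Zhu, H. Zhou, On constrained and regularized high-dimensional regression, Ann. Inst. Statist. Math. 65 (2013) 807--832.
\bibitem{gzf} Y. Guo, Z. Zhu, J. Fan, Best subset selection is robust against design dependence, arXiv:2007.01478.
\bibitem{rtz} S. Roy, A. Tewari, Z. Zhu, Understanding best subset selection: a tale of two c(omplex)ities, arXiv:2301.06259.
\bibitem{wain} M. J. Wainwright, Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting, IEEE Trans. Inform. Theory 55 (2009) 5728--5741.
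\bibitem{ga} M. Gao, B. Aragam, Optimality and computational barriers in variable selection under dependence, arXiv:2510.03990.
\bibitem{klw} M. Kolar, J. Lafferty, L. Wasserman, Union support recovery in multi-task learning, J. Mach. Learn. Res. 12 (2011) 2415--2435.
\bibitem{bmnt} C. Butucea, E. Mammen, M. Ndaoud, A. B. Tsybakov, Variable selection, monotone likelihood ratio and group sparsity, arXiv:2112.15042.
\bibitem{bcfh} Z. Bai, K. P. Choi, Y. Fujikoshi, J. Hu, KOO approach for scalable variable selection problem in large-dimensional regression, arXiv:2303.17230.
\bibitem{kw} S. Koner, J. P. Williams, The EAS approach to variable selection for multivariate response data in high-dimensional settings, arXiv:2107.04873.
\bibitem{dai} X. Dai, G. Fu, R. Reese, S. Zhao, Z. Shang, An approach of Bayesian variable selection for ultrahigh dimensional multivariate regression, arXiv:2111.07878.
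\bibitem{zz} C.-H. Zhang, S. S. Zhang, Confidence intervals for low dimensional parameters in high dimensional linear models, J. R. Stat. Soc. Ser. B 76 (2014) 217--242.
\bibitem{jm} A. Javanmard, A. Montanari, Confidence intervals and hypothesis testing for high-dimensional regression, J. Mach. Learn. Res. 15 (2014) 2869--2909.
\bibitem{pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.
\bibitem{birge} L. Birg\'e, Model selection via testing: an alternative to (penalized) maximum likelihood estimators, Ann. Inst. H. Poincar\'e Probab. Statist. 42 (2006) 273--325.
\bibitem{gk} V. Guruswami, S. Kopparty, Explicit subspace designs, Combinatorica 36 (2016) 161--185.
\bibitem{dl} Z. Dvir, S. Lovett, Subspace evasive sets, in: Proc. 44th ACM Symposium on Theory of Computing, 2012.
\bibitem{bgiks} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, M. J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, in: Proc. 46th Allerton Conference, 2008.
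\bibitem{dms} I. Dumer, D. Micciancio, M. Sudan, Hardness of approximating the minimum distance of a linear code, IEEE Trans. Inform. Theory 49 (2003) 22--37.
\bibitem{lm} B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302--1338.
\bibitem{ds} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, 2001, pp. 317--366.
\bibitem{bddw} R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008) 253--263.
\bibitem{forster} J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002) 612--625.
\end{thebibliography}
\end{document}
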